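# A GEOMETRIC CHARACTERIZATION OF THE DEFINABLE FEASIBLE SETS THAT ADMIT A $C^1$ FORMULATION WITH AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint qualification may fail only because the functions describing the feasible set were badly chosen. This paper determines when a better choice exists. Let $\Omega\subset\mathbb R^n$ be closed and semialgebraic, or more generally definable in an o-minimal structure, and consider all $C^1$ formulations of $\Omega$ near a point, in the original variables. We prove that some disjunctive formulation has a local error bound if and only if, at every nearby point, the tangent cones of $\Omega$ have finitely many limits. A formulation by equalities and inequalities with an error bound exists if and only if $\Omega$ is, in addition, subsmooth nearby. One satisfying the Mangasarian–Fromovitz condition, or equivalently one satisfying the lower-level constant rank of the subspace component condition, exists if and only if the nearby tangent cones also have constant dimension. The second class consists exactly of the definable sets for which some formulation keeps the multipliers of the safeguarded augmented Lagrangian method bounded at the point for every objective. It is the same for the Euclidean and the Riemannian method. For semialgebraic sets with rational data, the three criteria are decidable and a suitable formulation is computable.

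**Key words.** constraint qualifications, error bound, reformulation, tangent cone, disjunctive constraints, safeguarded augmented Lagrangian method

**MSC codes.** 49J52, 49J53, 90C30, 14P10

## 1. Introduction.

This paper identifies the feasible sets that can be described by well-behaved smooth constraints. We consider the problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ f(x)\qquad\text{subject to}\quad h(x)=0,\ \ H(x)=0,\ \ G(x)\le 0, \tag{1.1}$$

with continuously differentiable data and feasible set $\Omega$. The equalities $h(x)=0$, which may be absent, have linearly independent gradients and define a lower-level manifold $\mathbb M$. We also consider *disjunctive* constraints

$$F(x)\in D, \tag{1.2}$$

where $F$ is $C^1$ and $D$ is a finite union of convex polyhedra [12, 13]. They include the constraints of (1.1), as well as complementarity, vanishing, and cardinality constraints. The system (1.2) has an *error bound* on an open set $U$ if, for some $\kappa>0$,

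$$\operatorname{dist}(z,\Omega)\le\kappa\operatorname{dist}(F(z),D)\qquad\forall z\in U. \tag{1.3}$$

This property, also called metric subregularity, yields multiplier rules and exact penalization. For constraints with locally Lipschitz gradients, it is the weakest condition that keeps the multipliers of the safeguarded augmented Lagrangian method bounded [2]; see also [14].

Andreani, Couto, Ferreira, Haeser, and Prudente [1] showed that constant rank conditions can be weakened by treating $\mathbb M$ as a Riemannian manifold. They observe that constraint qualifications depend on the representation of the problem, and that a good representation is hard to identify beforehand. This raises a more basic question: *for which sets does a good representation exist at all?* The question ranges over all $C^1$ functions and any number of constraints, so no test applied to the given constraints settles it.

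We answer it for closed sets that are definable in an o-minimal structure, and in particular for all polynomial programs. Call $\Omega$ *tangentially finite* at $p$ if its tangent cones at $x$ have only finitely many limits as $x\to p$. For such sets we prove the following equivalences, where each geometric condition is required at all points of $\Omega$ near $p$.

| Near $p$, the set $\Omega$ has a $C^1$ formulation | if and only if $\Omega$ is |
|---|---|
| of the form (1.2), with an error bound | tangentially finite (Theorem 4.1) |
| of the form (1.1), with an error bound | tangentially finite and subsmooth (Theorem 4.2) |
| of the form (1.1), with the Mangasarian–Fromovitz constraint qualification (MFCQ) | tangentially finite, subsmooth, and with tangent cones of constant dimension (Theorem 4.3) |

The first two equivalences also hold around any compact definable subset of $\Omega$. The third class does not change if MFCQ is replaced by the lower-level constant rank of the subspace component condition (lower-CRSC) of [1]. Polyhedrality of the tangent cones is not assumed; it is a consequence. The obstruction can be invisible in each single tangent cone. Example 1 is a convex polynomial feasible set that satisfies Abadie's condition everywhere and has no formulation with an error bound.

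The closest earlier results start from a formulation that already satisfies a constant rank condition, and reduce it to one satisfying MFCQ [18, 4]. They do not say when such a formulation exists. That smooth constraints with a constraint qualification define subsmooth sets is known [5]. Geometric characterizations are available for $C^1$ manifolds [7] and for sets of positive reach, which are regular sublevel sets of possibly nonsmooth semiconvex functions [6]. We know of no earlier characterization for finitely many smooth inequalities or for disjunctive systems.

Our proofs borrow three ideas. Recording the limits of tangent cones imitates the Nash blow-up of an algebraic variety [19]. Normal vectors are selected by the regularization of Lasry and Lions [17]. Lemma 4.3 is a nonlinear, metric counterpart of Ovchinnikov's argument for piecewise linear functions [20]. All results concern $C^1$ formulations without auxiliary variables.

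Subsection 1.1 fixes notation and proves two auxiliary lemmas. Section 2 recalls the constraint qualifications and the algorithm. Section 3 introduces the geometric conditions, proves their necessity, and gives examples. Section 4 proves their sufficiency. Section 5 treats the augmented Lagrangian method, and section 6 concludes.

### 1.1. Notation, terminology, and basic results.

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis, and $\varphi'$ for a gradient or a Jacobian. The polar of a cone $C$ is $C^\circ$. Let $\mathcal C$ be the space of nonempty closed cones in $\mathbb R^n$, not necessarily convex, with Painlevé–Kuratowski convergence. It is compact and metrizable, and $C_k\to C$ means that $\operatorname{dist}(\cdot,C_k)\to\operatorname{dist}(\cdot,C)$ uniformly on bounded sets [22, Chapter 4].

Throughout, $\Omega\subset\mathbb R^n$ is nonempty and closed, and $d(z):=\operatorname{dist}(z,\Omega)$. For $x\in\Omega$, the tangent cone $T(x)$ consists of all limits of $(x_k-x)/t_k$ with $x_k\in\Omega$ and $t_k\downarrow0$. We set $N(x):=T(x)^\circ$. A property holds *near* $K\subset\Omega$ if it holds at every point of some neighborhood of $K$ in $\Omega$.

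"Definable" refers to a fixed o-minimal structure on the real field. The reader may take it to mean semialgebraic. We use the following facts.

- **(D1)** A definable map is continuous on each piece of a finite definable partition. A definable function on $(0,\infty)$ is $C^1$ on some interval $(0,t_0)$ and has a limit in $[-\infty,\infty]$ at $0$. For nonempty definable $A$, $\dim(\bar A\setminus A)<\dim A$, and dimension is additive along the fibers of definable maps [11].
- **(D2)** A closed definable set has a finite partition into definable $C^1$ manifolds satisfying Whitney's condition (a). That is, if $S(x)$ is the manifold containing $x$ and $w\in T_xS(x)$, then $\operatorname{dist}(w,T_yS(y))\to0$ as $y\to x$ in the set [11].
- **(D3)** A definable set is a finite union of definable sets $Y$ in which any two points $x,y$ are joined by a piecewise $C^1$ path in $Y$ of length at most $L\|x-y\|$, for a constant $L$ [15].
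- **(D4)** Let $Z$ be compact and let $s:Z\to\mathbb R^n$ be continuous, with
$$\langle s(x),y-x\rangle=o(\|y-x\|)\quad\text{uniformly for }x,y\in Z. \tag{1.4}$$
Then some $g\in C^1(\mathbb R^n)$ satisfies $g=0$ and $g'=s$ on $Z$ [23]. If $Z$ and $s$ are definable, $g$ can be chosen definable [16].

**LEMMA 1.1.** *Let $Z\subset\mathbb R^n$ be nonempty and closed, and let $a\in\mathbb R^n$. The function*
$$b\mapsto\operatorname{dist}(b,Z)^2-2\|b-a\|^2$$
*has a unique maximizer, which we write as $a+s(a,Z)$. Let $u_Z(a)$ be its maximum value. Then:*

(i) *$\|s(a,Z)\|\le\operatorname{dist}(a,Z)$ and $a-s(a,Z)\in\operatorname{conv}Z$.*

(ii) *$u_Z$ is $C^1$, $u_Z'(a)=4s(a,Z)$, and $\operatorname{dist}(a,Z)^2\le u_Z(a)\le2\operatorname{dist}(a,Z)^2$.*

(iii) *The map $C\mapsto s(a,C)$ is continuous on $\mathcal C$, and $\langle s(a,C),v\rangle\ge\langle a,v\rangle$ for all $v\in C^\circ$.*

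(iv) *If $C\in\mathcal C$ and $C+\mathbb Rw=C$, then $\langle s(a,C),w\rangle=0$. If $C$ is convex, then $s(a,C)\in C^\circ$.*

*Proof.* The function equals
$$\min_{t\in Z}\big(\|t\|^2-2\langle b,t\rangle\big)-\|b\|^2+4\langle a,b\rangle-2\|a\|^2,$$
so it is strongly concave and has a unique maximizer $b=a+s$. The optimality condition reads $b=2a-\bar t$, where $\bar t$ is a convex combination of points of $Z$ nearest to $b$. Thus $s=a-\bar t$ and $2s=b-\bar t$. It follows that $2\|s\|\le\operatorname{dist}(b,Z)\le\operatorname{dist}(a,Z)+\|s\|$, which proves (i).

The convex function $u_Z(a)+2\|a\|^2$ is a maximum of affine functions of $a$. The maximizer is unique and locally bounded, so this function is $C^1$ with gradient $4b$. The bounds in (ii) follow by taking $b=a$ and from $(\alpha+\beta)^2-2\beta^2\le2\alpha^2$.

If $C_k\to C$, the maximizers are bounded by (i), and each of their cluster points is the maximizer for $C$. This gives continuity. The inequality in (iii) holds because $a-s\in\operatorname{conv}C$.

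If $C+\mathbb Rw=C$, then $\operatorname{dist}(\cdot,C)$ is constant on $b+\mathbb Rw$, and optimality gives $\langle b-a,w\rangle=0$. If $C$ is convex, then $\bar t$ is the projection of $b$ onto $C$, so $2s=b-\bar t\in C^\circ$. ∎

The next lemma absorbs errors of higher than first order into a smooth function.

**LEMMA 1.2.** *Let $Z$ be nonempty and compact, and let $e:B\to\mathbb R$ be bounded, where $B\subset\mathbb R^n$. Suppose that for each $\varepsilon>0$ we have $e(z)\le\varepsilon\operatorname{dist}(z,Z)$ for all $z\in B$ with $\operatorname{dist}(z,Z)$ small enough. Then some $\varphi\in C^1(\mathbb R^n)$ satisfies $\varphi\ge0$, $\varphi\ge e$ on $B$, and $\varphi=0$, $\varphi'=0$ on $Z$. If the data are definable, $\varphi$ can be chosen definable.*

*Proof.* Let $\omega(t)$ be the supremum of $0$ and of the quotients $e(z)/\operatorname{dist}(z,Z)$ over $z\in B$ with $0<\operatorname{dist}(z,Z)\le t$. This function is bounded and nondecreasing, and it tends to $0$ at $0$. We first find $\Psi\in C^1[0,\infty)$ with $\Psi(0)=\Psi'(0)=0$ and $\Psi(t)\ge t\omega(t)$.

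In general, take a continuous nondecreasing $\tilde\omega\ge\omega$ with $\tilde\omega(0)=0$, and put $\Psi(t)=\int_t^{2t}\tilde\omega$. In the definable case, $t\omega'(t)$ has a limit at $0$ by (D1). This limit is $0$, since otherwise $\omega$ would be unbounded. Hence $t\omega(t)$ is $C^1$ near $0$, with derivative $0$ there. We join it to $t\sup\omega$ by a semialgebraic $C^1$ partition of unity.

By Lemma 1.1, the function $\delta:=\sqrt{u_Z}$ vanishes on $Z$ and satisfies $\delta\ge\operatorname{dist}(\cdot,Z)$. Off $Z$ it is $C^1$, with $\|\delta'\|\le2$. Therefore $\varphi:=\Psi\circ\delta$ has the required properties. ∎

## 2. Preliminaries.

### 2.1. Formulations and constraint qualifications.

**DEFINITION 2.1.** *Let $K\subset\Omega$ be nonempty and compact. A* disjunctive formulation *of $\Omega$ near $K$ consists of an open set $U\supset K$, a $C^1$ map $F$ on $U$, and a finite union $D$ of convex polyhedra, such that*
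$$\Omega\cap U=\{z\in U\mid F(z)\in D\}.$$
*It is an* NLP formulation *if it is a system of equalities and inequalities as in (1.1). It* has an error bound *if (1.3) holds after $U$ is replaced by a possibly smaller open neighborhood of $K$.*

Formulations are not required to be definable. In an NLP formulation, $D$ is convex and $\operatorname{dist}(F(z),D)=\|(h(z),H(z),[G(z)]_+)\|$.

Let $p$ be feasible for (1.1), let $\mathcal A(p):=\{j\mid G_j(p)=0\}$, and define
$$\mathcal L(p):=\{w\mid h'(p)w=0,\ H'(p)w=0,\ \langle G_j'(p),w\rangle\le0\ \ \forall j\in\mathcal A(p)\},$$
$$\mathcal J^-(p):=\{j\in\mathcal A(p)\mid\langle G_j'(p),w\rangle=0\ \ \forall w\in\mathcal L(p)\}.$$

**DEFINITION 2.2.** *The point $p$ satisfies MFCQ if the gradients of all equality constraints are linearly independent at $p$ and $\mathcal J^-(p)=\varnothing$. It satisfies lower-CRSC [1] if the gradients of $h$, $H$, and $G_j$, $j\in\mathcal J^-(p)$, taken together, have constant rank on a neighborhood of $p$ in $\mathbb M$.*

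When $h$ is absent, lower-CRSC is the CRSC condition of [3], which follows from MFCQ. MFCQ persists at nearby feasible points and implies an error bound [21].

**LEMMA 2.1.** *Put $c(z):=(H(z),[G(z)]_+)$. The system (1.1) has an error bound near $p$ if and only if, for some $\kappa>0$,*
$$d(z)\le\kappa\|c(z)\|\qquad\text{for all }z\in\mathbb M\text{ close to }p. \tag{2.1}$$

*Proof.* Necessity is immediate. Conversely, $h'(p)$ is surjective, so each $z$ close to $p$ lies within $O(\|h(z)\|)$ of some $z'\in\mathbb M$. Apply (2.1) at $z'$ and use the local Lipschitz continuity of $d$ and $c$. ∎

### 2.2. The safeguarded augmented Lagrangian method.

Let $\operatorname{grad}$ denote the gradient on $\mathbb M$, that is, the projection of the Euclidean gradient onto the tangent space. Set
$$\mathbb L_\rho(x,\lambda,\mu):=f(x)+\frac\rho2\Big(\|H(x)+\lambda/\rho\|^2+\|[G(x)+\mu/\rho]_+\|^2\Big).$$
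The following method is taken from [24, 1].

**Algorithm 2.1.** Fix $\rho_1>0$, $\tau\in[0,1)$, $\gamma>1$, and a bounded box of pairs $(\bar\lambda,\bar\mu)$ with $\bar\mu\ge0$ that contains $0$. For $k=1,2,\dots$:

1. Choose $(\bar\lambda^k,\bar\mu^k)$ in the box and $p^k\in\mathbb M$ with $\|\operatorname{grad}\mathbb L_{\rho_k}(p^k,\bar\lambda^k,\bar\mu^k)\|\le\epsilon_k$.
2. Set $\lambda^k=\bar\lambda^k+\rho_kH(p^k)$ and $\mu^k=[\bar\mu^k+\rho_kG(p^k)]_+$.
3. Let $V_k=\max\{\|H(p^k)\|_\infty,\|\mu^k-\bar\mu^k\|_\infty/\rho_k\}$. If $k=1$ or $V_k\le\tau V_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

A *run* is any infinite sequence produced in this way with tolerances $\epsilon_k\to0$. The *Euclidean method* is obtained by moving $h$ into $H$, so that every constraint is penalized. We say that the method *has bounded multipliers at $p$* if, for every $C^1$ objective and every run, $(\lambda^k,\mu^k)$ is bounded along each subsequence on which $p^k\to p$.

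## 3. Tangential finiteness.

The conditions of this section involve only the set $\Omega$.

**DEFINITION 3.1.** *A* limiting tangent cone *at $p\in\Omega$ is a limit in $\mathcal C$ of cones $T(x_k)$, where $x_k\in\Omega$ and $x_k\to p$. The set $\Omega$ is* tangentially finite *at $p$ if there are finitely many limiting tangent cones at $p$.*

*The map $T$ is* piecewise continuous *on a compact set $W\subset\Omega$ if $W$ is a finite union of sets $Y$ such that $T|_Y$ extends to a continuous map $\bar Y\to\mathcal C$.*

**DEFINITION 3.2** (cf. [5]). *The set $\Omega$ is* subsmooth *at $p$ if, for every $\varepsilon>0$,*
$$\langle v,y-x\rangle\le\varepsilon\|v\|\,\|y-x\|$$
*for all $x,y\in\Omega$ close enough to $p$ and all $v\in N(x)$.*

Passing to the limit in this inequality shows that, if $\Omega$ is subsmooth at $p$, then
$$x_k\to p,\quad v_k\in N(x_k),\quad v_k\to v\quad\Longrightarrow\quad v\in N(p). \tag{3.1}$$
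Thus $\Omega$ is Clarke regular at $p$, and $T(p)$ is convex [22, Corollaries 6.29 and 6.30].

We first prove necessity. No definability is needed here.

**THEOREM 3.1.** *Suppose that $\Omega$ has a disjunctive formulation with an error bound near a compact set $K$. Then $T$ is piecewise continuous on a compact neighborhood of $K$ in $\Omega$. Near $K$, the set $\Omega$ is tangentially finite, and its limiting tangent cones are finite unions of polyhedral cones. If the formulation is an NLP formulation, then $\Omega$ is also subsmooth near $K$.*

*Proof.* Let (1.3) hold on $U$. For $x\in\Omega\cap U$, let $C_x$ be the tangent cone to $D$ at $F(x)$. Only finitely many cones $C_x$ occur, each is a finite union of polyhedral cones, and $D$ coincides with $F(x)+C_x$ near $F(x)$.

Clearly $F'(x)T(x)\subset C_x$. Apply (1.3) at $x+tw$, divide by $t$, and let $t\downarrow0$. This gives
$$\operatorname{dist}(w,T(x))\le\kappa\operatorname{dist}(F'(x)w,C_x)\qquad\forall w\in\mathbb R^n. \tag{3.2}$$

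Suppose that $x_k\to p\in\Omega\cap U$ and $C_{x_k}=C$ for all $k$. Any cluster point $w$ of vectors $w_k\in T(x_k)$ satisfies $F'(p)w\in C$. Conversely, if $F'(p)w\in C$, then (3.2) gives
$$\operatorname{dist}(w,T(x_k))\le\kappa\|(F'(x_k)-F'(p))w\|\to0.$$
Hence $T(x_k)\to\{w\mid F'(p)w\in C\}$. Grouping the points $x$ according to $C_x$ proves all assertions except the last.

If $D$ is convex, then $F(y)-F(x)\in C_x$ for $x,y\in\Omega\cap U$. For $v\in N(x)$, (3.2) then yields
$$\langle v,y-x\rangle\le\|v\|\operatorname{dist}(y-x,T(x))\le\kappa\|v\|\,\|F(y)-F(x)-F'(x)(y-x)\|.$$
Since $F$ is $C^1$, this proves subsmoothness. ∎

The next three examples show that each condition in the table of section 1 is a real restriction.

*Example 1.* The convex set $\Omega=\{x\in\mathbb R^3\mid x_3\ge(x_1^4+x_2^2)^{1/2}\}$ is described by
$$x_2-x_3\le0,\qquad-x_2-x_3\le0,\qquad x_1^4+x_2^2-x_3^2\le0.$$
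MFCQ holds away from the origin. At the origin, the tangent and linearized cones both equal $\{w\mid w_3\ge|w_2|\}$. Thus Abadie's condition holds everywhere, and every tangent cone is polyhedral. However, along the boundary curve on which $x_2=\theta x_1^2$, the tangent cones converge to
$$\{w\mid w_3\ge\theta(1+\theta^2)^{-1/2}w_2\}$$
as $x_1\to0$. These limits are distinct for distinct $\theta\in\mathbb R$. Hence no formulation near the origin has an error bound.

*Example 2.* The set $\{x\in\mathbb R^2\mid x_2=x_1^2\text{ or }x_2=-x_1^2\}$ has an error bound in this disjunctive formulation, and all its tangent cones are lines. It is not subsmooth at $0$: take $x=(t,-t^2)$, $y=(t,t^2)$, and $v=(2t,1)$. Hence no NLP formulation near $0$ has an error bound.

*Example 3.* The system $0\le x_2\le x_1^2$ has an error bound, since feasibility can be restored by changing $x_2$. The tangent cone has dimension $1$ at the origin and dimension $2$ at all other feasible points. By Theorem 4.3 below, no formulation satisfies lower-CRSC at the origin, whatever the lower level.

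## 4. Connecting the geometry and the formulations.

We now construct formulations from the geometry. The basic object is the bounded map
$$\sigma(x):=\big(s(a,T(x))\big)_{a\in\{\pm e_1,\dots,\pm e_n\}},\qquad x\in\Omega.$$
It has $2n$ components, each with values in $\mathbb R^n$, and it is definable when $\Omega$ is. If $\Omega$ is tangentially finite at $p$, then $\sigma$ has finitely many cluster values at $p$. This follows from Lemma 1.1(iii) and the compactness of $\mathcal C$.

**LEMMA 4.1.** *Let $\Omega$ be definable, and let $W\subset\Omega$ be compact and definable. Suppose that $\sigma$ has finitely many cluster values at each point of $W$. Then $W$ is a finite union of definable sets $Y$ such that $\sigma|_Y$ extends continuously to $Z=\bar Y$, and every component of the extension satisfies (1.4).*

*Proof.* Partition $\Omega$ as in (D2), and let $w\in T_xS(x)$. Since $T_yS(y)\subset T(y)$, we have $\operatorname{dist}(w,T(y))\to0$ as $y\to x$ in $\Omega$. Hence $w$ is a Clarke tangent vector at $x$ [22, Theorem 6.26]. In particular, if $x+t_kv_k\in\Omega$ with $t_k\downarrow0$ and $v_k\to v$, then $x+t_k(v_k+w_k)\in\Omega$ for some $w_k\to w$. This shows that $T(x)+T_xS(x)=T(x)$. By Lemma 1.1(iv),
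$$s(a,T(x))\perp T_xS(x). \tag{4.1}$$

By (D1) and (D3), $W$ is a finite union of definable sets $Y$ such that $Y$ lies in one manifold of the partition, $\sigma|_Y$ is continuous, and $Y$ has the path property in (D3).

Let $p\in\bar Y$, and surround the cluster values of $\sigma$ at $p$ by disjoint open balls. Close to $p$, all values of $\sigma$ lie in these balls. Two points of $Y$ close enough to $p$ are joined by a path in $Y$ that stays close to $p$, so their values lie in the same ball. Therefore $\sigma|_Y$ has a limit at $p$, and it extends continuously to $\bar Y$.

Let $s$ be a component of the extension, with modulus of continuity $\omega$. Join $x,y\in Y$ by a path $\zeta$ as in (D3). By (4.1), $\langle s(\zeta),\dot\zeta\rangle=0$. Hence
$$|\langle s(x),y-x\rangle|=\Big|\int\langle s(x)-s(\zeta),\dot\zeta\rangle\Big|\le L\|y-x\|\,\omega(L\|y-x\|).$$
This estimate passes to $\bar Y$ and gives (1.4). ∎

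Let $W$ be a compact neighborhood of $K$ in $\Omega$. We call a finite set $\mathcal G\subset C^1(\mathbb R^n)$ a *normal family* on $W$ if, for each $x\in W$ and each $a\in\{\pm e_1,\dots,\pm e_n\}$, some $g\in\mathcal G$ satisfies
$$g(x)=0,\qquad g'(x)=s(a,T(x)).$$

Given a normal family, fix a ball containing all points within distance $4$ of $K$. Let $\omega$ be a continuous nondecreasing modulus of continuity for all the gradients $g'$ on this ball, with $\omega(0)=0$ and $\omega(t)\ge t$. Put $\alpha:=1/(2\sqrt n)$. Choose $r\in(0,1]$ such that $\omega(2r)\le\alpha$ and every point of $\Omega$ within distance $4r$ of $K$ lies in $W$. Finally, set
$$U:=\{z\mid\operatorname{dist}(z,K)<r\}.$$

**LEMMA 4.2.** *If $z\notin\Omega$ and $\operatorname{dist}(z,K)<2r$, then some $g\in\mathcal G$ satisfies*
$$\alpha\,d(z)\le g(z)\le2\,d(z). \tag{4.2}$$

*Proof.* Let $x$ be a point of $\Omega$ nearest to $z$. Then $x\in W$, and $v:=(z-x)/d(z)$ is a unit vector in $N(x)$. Choose $a=\pm e_j$ with $\langle a,v\rangle\ge2\alpha$, and take the member $g\in\mathcal G$ associated with $x$ and $a$. By Lemma 1.1, $2\alpha\le\langle g'(x),v\rangle\le1$. Moreover,
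$$|g(z)-d(z)\langle g'(x),v\rangle|\le\omega(2r)\,d(z)\le\alpha\,d(z).$$
This gives (4.2). ∎

Lemma 4.2 does not yet give a formulation, because members of $\mathcal G$ may be positive on parts of $\Omega$. The next lemma is the main step. It shows that the inequalities $g\le0$ which hold at one feasible point control the distance to $\Omega$ around that point, up to a uniform error of higher order.

**LEMMA 4.3.** *Let $m=|\mathcal G|$ and $\Theta=(4/\alpha)^{m+1}$. For $y\in\Omega\cap U$, put $\mathcal G(y):=\{g\in\mathcal G\mid g(y)\le0\}$. If $\ell:=\|z-y\|<r$, then*
$$d(z)\le\Theta\Big(\max_{g\in\mathcal G(y)}[g(z)]_++2\ell\,\omega(\ell)\Big). \tag{4.3}$$

*Proof.* We may assume $\ell>0$. Let $\eta=\ell\omega(\ell)>0$, and let $M$ be the maximum in (4.3). For $t\in(0,1]$, define
$$z_t=y+t(z-y),\qquad A(t)=\frac{d(z_t)}t,\qquad Q_g(t)=\frac{g(z_t)}t.$$
The function $A$ is continuous, and $A\le\ell$. We also have
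$$\Big|Q_g(t)-\frac{g(y)}t-\langle g'(y),z-y\rangle\Big|\le\eta.$$
Consequently, for $0<t\le t'\le1$,
$$Q_g(t)\le Q_g(t')+2\eta\quad\text{if }g(y)\le0, \tag{4.4}$$
$$Q_g(t')\le Q_g(t)+2\eta\quad\text{if }g(y)>0. \tag{4.5}$$

Call $g$ a *witness* at $t$ if $\alpha A(t)\le Q_g(t)\le2A(t)$. By Lemma 4.2, a witness exists whenever $A(t)>0$. Define the levels
$$\beta_j:=(4/\alpha)^j(M+2\eta),\qquad j=1,\dots,m+1.$$

If a witness $g$ at $t$ satisfies $g(y)\le0$, then (4.4) with $t'=1$ gives $\alpha A(t)\le M+2\eta$, and so $A(t)<\beta_1$. Thus, whenever $A(t)\ge\beta_1$, there is a witness with $g(y)>0$. For such a function, $Q_g(t)\to\infty$ as $t\downarrow0$, so it is not a witness for small $t$. It follows that $A(t)<\beta_1$ for all small $t$.

Suppose that (4.3) fails, that is, $A(1)>\beta_{m+1}$. By continuity there are $t_1<\dots<t_{m+1}$ with $A(t_j)=\beta_j$. Each $t_j$ has a witness that is positive at $y$. Since $|\mathcal G|=m$, two of these times, $t_j<t_k$, share such a witness $g$. By (4.5),
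$$4\beta_j\le\alpha\beta_k\le Q_g(t_k)\le Q_g(t_j)+2\eta\le2\beta_j+2\eta.$$
This contradicts $\beta_j>\eta$. ∎

**THEOREM 4.1.** *Let $\Omega$ be closed and definable, and let $K\subset\Omega$ be nonempty, compact, and definable. The following statements are equivalent:*

(i) *$\Omega$ has a disjunctive formulation with an error bound near $K$.*

(ii) *$\Omega$ is tangentially finite near $K$.*

(iii) *$\sigma$ has finitely many cluster values at each point of $\Omega$ near $K$.*

*In that case $F$ can be chosen definable, and $D$ can be chosen as a union of sets of the form $\{\xi\mid\xi_i\le0\ \forall i\in I\}$.*

*Proof.* Theorem 3.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) was noted above.

Assume (iii), and apply Lemma 4.1 to a small compact definable neighborhood $W$ of $K$ in $\Omega$. Apply (D4) to each component of $\sigma$ on each set $\bar Y$. The resulting definable functions form a normal family $\mathcal G$ on $W$. Let $r$ and $U$ be as above.

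For each subfamily $\mathcal I\subset\mathcal G$, let
$$B_{\mathcal I}:=\{y\in\Omega\cap U\mid\mathcal G(y)=\mathcal I\}.$$
These sets are definable and cover $\Omega\cap U$. We keep only those $\mathcal I$ for which $B_{\mathcal I}\ne\varnothing$, and define on $U$
$$e_{\mathcal I}(z):=d(z)-\Theta\max_{g\in\mathcal I}[g(z)]_+.$$

Suppose that $\ell=\operatorname{dist}(z,\bar B_{\mathcal I})<r$. Applying Lemma 4.3 to points $y\in B_{\mathcal I}$ with $\|z-y\|\to\ell$ gives $e_{\mathcal I}(z)\le2\Theta\ell\omega(\ell)$. By Lemma 1.2, there is a definable $C^1$ function $\varphi_{\mathcal I}\ge0$ that vanishes on $B_{\mathcal I}$ and satisfies
$$d(z)\le\Theta\max_{g\in\mathcal I}[g(z)]_++\varphi_{\mathcal I}(z)\qquad\forall z\in U. \tag{4.6}$$

Consider the disjunctive constraint
$$\text{for some }\mathcal I:\qquad\varphi_{\mathcal I}(z)\le0\quad\text{and}\quad g(z)\le0\ \ \forall g\in\mathcal I.$$
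It has the form (1.2), where $F$ lists all the functions $g$ and $\varphi_{\mathcal I}$. Every point of $\Omega\cap U$ satisfies it. Taking the minimum over $\mathcal I$ in (4.6) gives
$$d(z)\le(\Theta+1)\operatorname{dist}(F(z),D)\qquad\forall z\in U.$$
In particular, no other point of $U$ satisfies it. This proves (i). ∎

To remove the disjunction, we need a normal family whose members are nonpositive on $\Omega$.

**LEMMA 4.4.** *Let $\Omega$ be subsmooth at every point of a compact set $W\subset\Omega$. Let $Z\subset W$ be nonempty and compact, and let $s:Z\to\mathbb R^n$ be continuous with $s(x)\in N(x)$. Then some $g\in C^1(\mathbb R^n)$ satisfies $g\le0$ on $W$, and $g=0$, $g'=s$ on $Z$. If the data are definable, $g$ can be chosen definable.*

*Proof.* By compactness and subsmoothness,
$$\langle s(x),y-x\rangle\le o(\|y-x\|)\quad\text{uniformly for }x\in Z,\ y\in W. \tag{4.7}$$
For $x,y\in Z$, exchanging the two points and using the uniform continuity of $s$ gives the opposite estimate. So (1.4) holds, and (D4) provides $g_0$ with $g_0=0$ and $g_0'=s$ on $Z$.

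For $y\in W$, expand $g_0$ at a point of $Z$ nearest to $y$. By (4.7), $g_0(y)\le o(\operatorname{dist}(y,Z))$ uniformly. Apply Lemma 1.2 to $e=g_0|_W$, and put $g=g_0-\varphi$. ∎

**THEOREM 4.2.** *Let $\Omega$ be any closed set, and let $K\subset\Omega$ be nonempty and compact. The following statements are equivalent:*

(i) *$\Omega$ has an NLP formulation with an error bound near $K$.*

(ii) *$\Omega$ is subsmooth near $K$, and $T$ is piecewise continuous on a compact neighborhood of $K$ in $\Omega$.*

*If $\Omega$ and $K$ are definable, these statements are also equivalent to:*

(iii) *$\Omega$ is subsmooth and tangentially finite near $K$.*

*The formulation can be chosen to consist of inequalities only, with $\kappa=2\sqrt n$. In the definable case it can be chosen definable.*

*Proof.* By Theorem 3.1, (i) implies (ii) and (iii).

Assume (ii), or assume (iii) in the definable case. Choose a small compact neighborhood $W$ of $K$ in $\Omega$, definable in the second case. Then $W$ is a finite union of sets $Y$ such that $\sigma|_Y$ extends continuously to $\bar Y$. Under (ii) this follows from Lemma 1.1(iii). Under (iii) it follows from Lemma 4.1, and the sets $Y$ are definable.

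Let $s$ be a component of one of these extensions. For $x\in Y$ the cone $T(x)$ is convex, so $s(x)\in N(x)$ by Lemma 1.1(iv). By (3.1), the same holds on $\bar Y$.

Applying Lemma 4.4 to all these components gives a normal family $\mathcal G$ whose members are nonpositive on $W$. By Lemma 4.2,
$$d(z)\le2\sqrt n\,\max_{g\in\mathcal G}[g(z)]_+\qquad\forall z\in U.$$
Thus the inequalities $g\le0$, $g\in\mathcal G$, form the required formulation. ∎

These inequalities may simply be appended to an existing NLP formulation. Near $K$, this leaves the feasible set unchanged and enforces the error bound.

*Example 4.* Definability cannot be dropped from Theorem 4.1 or from Theorem 4.2(iii). Let $\Omega$ be the epigraph of a convex function on $\mathbb R$ with a dense set of kinks. It is subsmooth. At a boundary point $p$, the only possible limiting tangent cones are $\mathbb R^2$, $T(p)$, and the two half-planes given by the one-sided slopes. However, in any finite cover of a boundary arc, some set $Y$ is dense in a subarc. At a kink inside that subarc, $T|_Y$ has two different limits. So $T$ is not piecewise continuous, and by Theorem 3.1 no formulation near a boundary point has an error bound.

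We turn to MFCQ and constant rank conditions. The next lemma adapts the reduction arguments of [18, 3, 4], and we include its proof for completeness.

**LEMMA 4.5.** *If (1.1) satisfies lower-CRSC at $p$, then it has an error bound near $p$, and its feasible set has an NLP formulation near $p$ that satisfies MFCQ at $p$.*

*Proof.* Let $J=\mathcal J^-(p)$, $\Phi=(H,G_J)$, and $C=\{0\}\times\mathbb R_-^J$. The restriction $\Phi|_{\mathbb M}$ has constant rank near $p$. By the constant rank theorem, it maps a neighborhood of $p$ onto a $C^1$ manifold $\Sigma$ with $T_0\Sigma=\Phi'(p)T_p\mathbb M$. Moreover, its zero set is locally given by $h=0$, $\Phi_B=0$, where $\Phi_B$ is a subfamily of $\Phi$ and the gradients of $(h,\Phi_B)$ are linearly independent.

By the definition of $J$, some $w_0\in\mathcal L(p)$ satisfies $\langle G_j'(p),w_0\rangle<0$ for all $j\in\mathcal A(p)\setminus J$. Also, $\Phi'(p)$ vanishes on $\mathcal L(p)$. If $w\in T_p\mathbb M$ and $\Phi'(p)w\in C$, then $w+tw_0\in\mathcal L(p)$ for large $t$, and so $\Phi'(p)w=0$. Hence $T_0\Sigma\cap C=\{0\}$. Normalizing and passing to the limit shows that, for some $\kappa'$,
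$$\|\Phi(z)\|\le\kappa'\operatorname{dist}(\Phi(z),C)\qquad\text{for all }z\in\mathbb M\text{ close to }p. \tag{4.8}$$

Thus, near $p$, the feasible set is described by $h=0$, $\Phi_B=0$, and $G_j\le0$ for $j\notin J$. The vector $w_0$ shows that this system satisfies MFCQ. Its error bound, together with (4.8), gives (2.1), and Lemma 2.1 completes the proof. ∎

**THEOREM 4.3.** *Let $\Omega$ be closed and definable, and let $p\in\Omega$. The following statements are equivalent:*

(i) *Some NLP formulation of $\Omega$ near $p$ satisfies MFCQ at $p$.*

(ii) *Some NLP formulation of $\Omega$ near $p$ satisfies lower-CRSC at $p$, for some choice of the lower level.*

(iii) *Near $p$, the set $\Omega$ is tangentially finite and subsmooth, and $\dim\operatorname{Span}T(x)$ is constant.*

*In that case the formulation in (i) can be chosen definable.*

*Proof.* MFCQ implies lower-CRSC, so Lemma 4.5 gives the equivalence of (i) and (ii).

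Assume (i). The formulation has an error bound, so Theorem 3.1 applies. At nearby feasible points MFCQ still holds, and $T(x)$ spans the kernel of the Jacobian of the equality constraints. This kernel has constant dimension, which proves (iii).

Assume (iii), and put $V(x):=T(x)^\perp=N(x)\cap(-N(x))$. Near $p$, these subspaces have constant dimension, and by (3.1) their graph is closed. Hence they depend continuously on $x$. Take a basis $v_1,\dots,v_k$ of $V(p)$, and let $v_j(x)$ be the projection of $v_j$ onto $V(x)$. Since $\pm v_j(x)\in N(x)$, subsmoothness gives (1.4) on a compact definable neighborhood $W$ of $p$ in $\Omega$. By (D4), there are definable $C^1$ functions $h_j$ that vanish on $W$ and satisfy $h_j'(p)=v_j$.

Let $\mathcal G$ be the family constructed in Theorem 4.2 for $K=\{p\}$, and put
$$\mathcal G_0:=\{g\in\mathcal G\mid g(p)=0,\ g'(p)\notin V(p)\}.$$
Consider the system
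$$h_1=\dots=h_k=0,\qquad g\le0\quad\forall g\in\mathcal G_0. \tag{4.9}$$
For $g\in\mathcal G_0$ we have $g'(p)\in N(p)\setminus V(p)$. Therefore any $w$ in the relative interior of $T(p)$ satisfies $\langle g'(p),w\rangle<0$ and $\langle v_j,w\rangle=0$. So (4.9) satisfies MFCQ at $p$.

All points of $\Omega$ close to $p$ satisfy (4.9). Suppose that points $z_i\to p$ outside $\Omega$ also satisfy it, and let $x_i\in\Omega$ be nearest to $z_i$. Since $h_j(z_i)=h_j(x_i)=0$, we obtain
$$\langle v,z_i-x_i\rangle=o(d(z_i))\qquad\forall v\in V(p).$$
By Lemma 4.2, along a subsequence a single $g\in\mathcal G$ satisfies $g(z_i)\ge\alpha d(z_i)>0$. Then $g(p)=0$ and $g\notin\mathcal G_0$, so $g'(p)\in V(p)$. It follows that
$$\alpha\,d(z_i)\le g(z_i)-g(x_i)=\langle g'(p),z_i-x_i\rangle+o(d(z_i))=o(d(z_i)),$$
a contradiction. Hence (4.9) describes $\Omega$ near $p$. ∎

Every constraint qualification lying between MFCQ and lower-CRSC therefore leads to the same class of sets. Convex sets are subsmooth and have tangent cones of constant dimension, so for closed convex definable sets the three classes coincide.

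We end the section with two consequ of the construction. The first locates the obstruction.

**COROLLARY 4.1.** *Let $\Omega$ be closed and definable, with topological boundary $\partial\Omega$. The points near which $\Omega$ has no disjunctive formulation with an error bound form a closed definable set. This set is empty or has dimension at most $\dim\partial\Omega-2\le n-3$. In particular, it is empty if $n\le2$ and finite if $n=3$.*

*Proof.* By Theorem 4.1, this set is the closure of the definable set $E$ of points at which $\sigma$ has infinitely many cluster values. The map $\sigma$ is constant on the interior of $\Omega$. Let $\Gamma$ be its graph over $\partial\Omega$. Over each point of $E$, the fiber of $\bar\Gamma\setminus\Gamma$ is infinite, so it has dimension at least $1$. If $E\ne\varnothing$, then (D1) gives
$$\dim E+1\le\dim(\bar\Gamma\setminus\Gamma)\le\dim\partial\Omega-1.$$
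Finally, taking the closure does not change the dimension. ∎

**COROLLARY 4.2.** *Let $\Omega$ be a closed semialgebraic set given by rational data, and let $p\in\Omega$ be rational. For each of the three kinds of formulation in Theorems 4.1–4.3, an algorithm decides whether such a formulation exists near $p$. If one exists, the algorithm returns a semialgebraic one.*

*Proof.* The set of cluster values of $\sigma$ at a point is compact, so it is finite exactly when each of its points is isolated. Thus Theorem 4.1(iii) is a first-order statement over the real field. So are subsmoothness and constancy of dimension near $p$. All three can be decided by quantifier elimination [9].

If the answer is positive, a semialgebraic formulation exists. For a formula of fixed shape, being a $C^1$ formulation of the required kind is a first-order condition on the coefficients. By the transfer principle [9], the coefficients can be taken to be real algebraic numbers. Enumerating such formulas and testing each one therefore terminates. ∎

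No claim of efficiency is made for this procedure.

## 5. Consequences for the augmented Lagrangian method.

For the Euclidean method and constraints with locally Lipschitz gradients, the following equivalence is due to [2]. We give a short proof for $C^1$ data and an arbitrary lower level.

**THEOREM 5.1.** *Let $p$ be feasible for (1.1). Algorithm 2.1 has bounded multipliers at $p$ if and only if the constraints of (1.1) have an error bound near $p$.*

*Proof.* By Lemma 2.1, we may work with (2.1). Put $P=\frac12\|c\|^2$.

Assume (2.1). Let $z\in\mathbb M\setminus\Omega$ be close to $p$, let $x\in\Omega$ be nearest to $z$, and set $w=z-x$. Since $H(x)=0$ and $G(x)\le0$,
$$\langle P'(z),w\rangle\ge\|c(z)\|^2-o(\|w\|)\,\|c(z)\|\qquad\text{as }z\to p.$$
Since $h(z)=h(x)=0$, the component of $w$ normal to $\mathbb M$ at $z$ is $o(\|w\|)$. Also, $\|P'(z)\|=O(\|c(z)\|)$. So the same estimate holds with $\operatorname{grad}P(z)$ in place of $P'(z)$. Using $\|w\|\le\kappa\|c(z)\|$, we conclude that
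$$\|c(z)\|\le2\kappa\|\operatorname{grad}P(z)\|\qquad\text{for all }z\in\mathbb M\text{ close to }p. \tag{5.1}$$

The safeguards are bounded, so $(\lambda^k,\mu^k)=\rho_kc(p^k)+O(1)$. Along a subsequence with $p^k\to p$, Step 1 then shows that $\rho_k\operatorname{grad}P(p^k)$ is bounded. By (5.1), the multipliers are bounded.

Now assume that (2.1) fails. Take $y_j\to p$ in $\mathbb M$ with $\|c(y_j)\|<d(y_j)/j$. Let $z_j$ minimize
$$\|c(z)\|+\frac2j\|z-y_j\|$$
over a compact neighborhood of $p$ in $\mathbb M$. Then $\|z_j-y_j\|<d(y_j)/2$, so $z_j\notin\Omega$ and $z_j\to p$. For large $j$, optimality gives $\|\operatorname{grad}P(z_j)\|\le(2/j)\|c(z_j)\|$.

Put $R_j=\sqrt j/\|c(z_j)\|$. Keep a subsequence of indices along which $R_j\ge\rho_1$ and each $R_j$ is at least $\gamma^2$ times the preceding one. Take $f=0$ and zero safeguards. Choose $p^k=z_j$ up to and including the first iteration with $\rho_k\ge R_j$, and then pass to the next index. Such an iteration is reached, because repeating an infeasible point increases the penalty parameter.

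While $p^k=z_j$, we have $\rho_k\le\gamma R_j$, so Step 1 holds with $\epsilon_k=2\gamma/\sqrt j$. We have thus constructed a run converging to $p$. At the last iteration spent at $z_j$, the multipliers have norm at least $\sqrt j$. ∎

Combining Theorems 4.2 and 5.1 gives the following result.

**COROLLARY 5.1.** *Let $\Omega$ be closed and definable, and let $p\in\Omega$. The following statements are equivalent:*

(i) *For some NLP formulation near $p$ and some lower level, Algorithm 2.1 has bounded multipliers at $p$.*

(ii) *For some NLP formulation near $p$, the Euclidean method has bounded multipliers at $p$.*

(iii) *$\Omega$ is tangentially finite and subsmooth near $p$.*

Feasible limit points of the method are approximate Karush–Kuhn–Tucker (KKT) points with the multipliers of Step 2 [8, 24]. Bounded multipliers therefore imply that the limit is a KKT point. In particular, Lemma 4.5 and Theorem 5.1 show that the convergence proved in [1] for the Riemannian method under lower-CRSC also holds for the Euclidean method, without any reformulation.

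For the set of Example 1, by contrast, Lagrange multipliers exist at every local minimizer in the polynomial formulation. Yet every NLP formulation, with any lower level, admits an objective and a run that converges to the origin with unbounded multipliers.

## 6. Conclusions.

For closed definable sets, the existence of a $C^1$ formulation with an error bound is decided by one geometric property: the tangent cones must have finitely many limits at each point. Subsmoothness is exactly what allows the disjunction to be removed. Constant dimension is exactly what then allows MFCQ. A lower-level manifold can make a constraint qualification easier to verify for given functions, but it enlarges neither the class of sets that admit CRSC nor the class that admits bounded multipliers.

Several questions remain open. Smoother formulations need further conditions. For example, the constraint $x_2\ge-|x_1|^{3/2}$ satisfies MFCQ, but its feasible set is not prox-regular at the origin. By the last estimate in the proof of Theorem 3.1, prox-regularity is necessary for a $C^2$ NLP formulation with an error bound; see [10] for this notion. We have not characterized the sets that admit $C^2$ or polynomial formulations, nor those that admit extended formulations with auxiliary variables. An efficient replacement for the search in Corollary 4.2 would also be valuable.
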